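# Thresholds for Complete Binarization in Oscillator Ising Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator Ising machine (OIM) encodes a spin configuration when all of its phases settle at $0$ or $\pi$. We study the injection strength $K^*$ above which every stable state has this form. For every coupling matrix $A$ and every $\eta>0$, we prove $K^*\le(\frac12c_*+\eta)\|A\|_4+C_\eta\|A\|_2$, where $\|A\|_p$ is the $\ell^p$ operator norm. The constant $\frac12c_*=\frac12(1-3\cdot4^{-4/3})^{-1/4}\approx0.587$ is optimal.

On random $d$-regular graphs with random $\pm1$ couplings, as the size $N$ and then $d$ tend to infinity, there is a sharp transition at $\frac12c_*d^{3/4}$. Above it, almost every trajectory binarizes. At any fixed fraction of it, some stable state holds an oscillator near $\pi/2$.

For the Sherrington–Kirkpatrick model with standard Gaussian couplings, $K^*$ has order $N^{3/5}(\log N)^{1/5}$. For Gaussian couplings with a fixed positive mean, it has order $N$. In that case, stable states that are nearly but not exactly binarized exist at every sufficiently large fixed ratio of mean-field coupling to injection, although the mean-field limit has none.

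## 1. Introduction

Many combinatorial problems amount to minimizing $\frac12\sum_{i,j}A_{ij}\sigma_i\sigma_j$ over $\sigma\in\{\pm1\}^N$, where $A$ is symmetric with zero diagonal. The OIM of Wang and Roychowdhury [1] replaces spins by phases and descends the energy

$$E(\theta)=\frac12\sum_{i,j}A_{ij}\cos(\theta_i-\theta_j)-\frac{K_s}{2}\sum_i\cos2\theta_i, \tag{1.1}$$

so that

$$\dot\theta_i=\sum_jA_{ij}\sin(\theta_i-\theta_j)-K_s\sin2\theta_i. \tag{1.2}$$

A state is *binarized* if it lies in $\{0,\pi\}^N$. The injection term is there to force such states, and a basic design question is how large $K_s$ must be to guarantee this.

The stability of a *given binarized state* is well understood: it is decided by the top eigenvalue of a signed Laplacian. See Erementchouk, Shukla and Mazumder [2], Bashar, Lin and Shukla [3], and Allibhoy, Montanari, Pasqualetti and Motter [5]. Cheng, Bashar, Shukla and Lin [4] also sort the equilibria into types and estimate parameter bounds for binarization. The non-binarized equilibria are harder to treat, because they are not explicit and move with $K_s$. We know of no earlier result giving the order of the injection strength needed to destabilize all of them in a random spin glass.

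The closest work is that of Venkatakrishnan, Emerick, Bamieh and Bullo [6], who classify the equilibria of the mean-field model with constant coupling $K$. They prove that for $K/K_s\ne-2$ only binarized states can be stable. They support this with simulations on random networks and leave structured couplings for future work. Here we address the question for finite networks, with the following contributions.

1. **Arbitrary networks.** We bound the threshold by the $\ell^4$ operator norm of $A$, with an optimal leading constant (Section 4).
2. **Spin glasses.** We find the threshold with its exact leading constant for randomly signed random regular graphs of large fixed degree (Section 5). We find it up to constants for the Sherrington–Kirkpatrick (SK) model (Section 6). Both thresholds exceed the spectral norm by an unbounded factor.
3. **Mean-field models.** For repulsive homogeneous random networks, the prediction of [6] holds in mean square (Section 3). Its exact form fails under arbitrarily weak fixed Gaussian disorder, for every fixed $K/K_s$ above an absolute constant (Section 6).

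Our upper bounds test the Hessian against perturbations built from the equilibrium itself. This method is used in [6] and in work on global synchronization [7, 8]. Our lower bounds construct stable states by prescribing the local fields on a set of nearly unstable spins.

## 2. Model and Problem Description

We call an equilibrium *stable* if it is a local minimum of $E$. Since $E$ is analytic, this is equivalent to Lyapunov stability [9].

**Definition 2.1.** The *threshold for complete binarization* is

$$K^*(A)=\sup\{K_s>0:\ E\text{ has a local minimum outside }\{0,\pi\}^N\},$$

with $\sup\emptyset=0$.

This differs from the threshold for binarization in [6], which marks where *some* nontrivial binarized state becomes stable.

**Problem 2.2.** Bound $K^*(A)$ for general $A$, and determine it for large random networks.

All of our upper bounds show that every non-binarized equilibrium has a negative Hessian eigenvalue. Trajectories of (1.2) converge by Łojasiewicz's theorem. Those converging to such equilibria form a null set, by the center-stable manifold theorem. So above our bounds, almost every trajectory converges to a binarized state.

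**Notation.** We put $\kappa=2K_s$, $x=\cos\theta$ and $y=\sin\theta$. Products and powers of vectors are entrywise, $B[u]=u^\top Bu$, and $u_S$ is $u$ with its entries outside $S$ set to zero. Up to a constant,

$$E=\tfrac12A[x]+\tfrac12A[y]+\tfrac\kappa2\|y\|_2^2.$$

Symmetry and the Riesz–Thorin theorem give

$$\|A\|_2\le\|A\|_4=\|A\|_{4/3}\le(\|A\|_2\|A\|_\infty)^{1/2}. \tag{2.1}$$

*Switching* a vertex means negating its row and column and adding $\pi$ to its phase, which preserves $E$. We write "whp" for "with probability tending to one as $N\to\infty$".

We use standard facts about Gaussian matrices [10]. We also use Talagrand's inequality: a convex $\Lambda$-Lipschitz function of independent uniform signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2/\Lambda^2}$.

## 3. Equilibria and Stability Conditions

### 3.1. Necessary Conditions

**Lemma 3.1.** At any equilibrium there is $D\in\mathbb R^N$ such that

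$$Ay=-Dy,\qquad Ax=(\kappa-D)x. \tag{3.1}$$

With $M=A+\operatorname{diag}D$, we have $My=0$, and the Hessian form is

$$H[p]=M[xp]+M[yp]-\kappa\sum_iy_i^2p_i^2. \tag{3.2}$$

If $H\succeq0$, then $D_i\ge\kappa y_i^2$ for all $i$.

*Proof.* The equation $\partial_iE=0$ says that $((Ax)_i-\kappa x_i,(Ay)_i)$ is parallel to $(x_i,y_i)$, which is (3.1). Differentiating twice gives

$$H[p]=A[xp]+A[yp]+\sum_i\big(\kappa(x_i^2-y_i^2)-x_i(Ax)_i-y_i(Ay)_i\big)p_i^2.$$

By (3.1), the coefficient of $p_i^2$ is $D_i-\kappa y_i^2$. Taking $p$ to be a coordinate vector proves the last claim. ∎

**Proposition 3.2.** Every stable state satisfies

$$\frac1N\sum_i\sin^2\theta_i\le\frac{|\lambda_{\min}(A)|}{2K_s}.$$

*Proof.* By Cauchy–Schwarz and Lemma 3.1,

$$\frac\kappa N\|y\|_2^4\le\kappa\|y\|_4^4\le\sum_iD_iy_i^2=-A[y]\le|\lambda_{\min}(A)|\,\|y\|_2^2.\qquad∎$$

Suppose the weights are i.i.d., bounded or Gaussian, with mean $\mu>0$. This includes dense Erdős–Rényi graphs. Then $|\lambda_{\min}(A)|=O(\sqrt N)$ whp, and the mean-field coupling is $K=\mu N$. At fixed $K/K_s$, the bound is therefore $O(N^{-1/2})$, which confirms the prediction of [6] in mean square.

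### 3.2. The Energy Near a Binarized State

For $\sigma\in\{\pm1\}^N$, define the local fields and the signed Laplacian by

$$h_i=\sigma_i(A\sigma)_i,\qquad\mathcal L_\sigma=\operatorname{diag}h-A.$$

Use $y$ as a coordinate near $\sigma$, with $x=\sigma(1-q)$ and $q=1-\sqrt{1-y^2}$. Then $0\le q\le y^2$ and $2q=y^2+q^2$. Substitution gives the exact identity

$$E(y)-E(0)=\tfrac12(\kappa-\mathcal L_\sigma)[y]-\tfrac12\mathcal L_\sigma[\sigma q], \tag{3.3}$$

which holds whatever the diagonal of $A$.

**Lemma 3.3.** Suppose the top eigenvalue $\kappa_0>0$ of $\mathcal L_\sigma$ is simple, with unit eigenvector $v$, and that

$$Q:=A[\sigma v^2]-\sum_ih_iv_i^4>0.$$

Then $2K^*(A)\ge\kappa_0$.

*Proof.* Write $y=tv+e$ with $e\perp v$. At $\kappa=\kappa_0$, the right side of (3.3) is

$$\tfrac12(\kappa_0-\mathcal L_\sigma)[e]+\tfrac18Qt^4+O(|t|^3\|e\|_2+\|e\|_2^4+t^6).$$

This is positive on a small sphere, and it stays positive there for $\kappa$ slightly below $\kappa_0$. For such $\kappa$, the enclosed ball contains a local minimum. Its only binarized point is $y=0$, which is now unstable. ∎

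## 4. Binarization in Arbitrary Networks

The fourth powers in Lemma 3.3 suggest that $\ell^4$ is the relevant norm. This remains true far from the binarized states.

**Theorem 4.1.** Every non-binarized equilibrium with $H\succeq0$ satisfies

$$K_s\le\|A\|_2+\frac{\|Ay\|_4}{\|y\|_4}. \tag{4.1}$$

Consequently, $K^*(A)\le\|A\|_2+\|A\|_4\le2(\|A\|_2\|A\|_\infty)^{1/2}$.

*Proof.* Since $My=0$, we have $M[x^2y]=M[y^3]$. Thus (3.2) gives

$$0\le H[xy]+H[y^2]=2M[y^3]+2M[xy^2]-\kappa\|y\|_4^4.$$

Using $y^6+x^2y^4=y^4$ and $Dy=-Ay$,

$$M[y^3]+M[xy^2]\le\|A\|_2\|y\|_4^4-\langle y^3,Ay\rangle.$$

Hölder's inequality proves (4.1), and (2.1) gives the rest. ∎

The last bound needs only the spectral norm and the largest absolute row sum. Choosing the perturbation separately at each site gives the optimal constant. Let

$$c_*=(1-3\cdot4^{-4/3})^{-1/4}=1.1733\ldots$$

**Theorem 4.2.** For each $\eta>0$ there is $C_\eta$ such that, for all $N$ and $A$,

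$$K^*(A)\le(\tfrac12c_*+\eta)\|A\|_4+C_\eta\|A\|_2.$$

This statement is false if $c_*$ is replaced by a smaller constant.

*Proof.* See Appendix A for the bound. Optimality follows from Proposition 5.1 and Theorem 5.2(b). ∎

## 5. Sparse Random Networks

In this section, $A$ is the adjacency matrix of a uniformly random $d$-regular graph with independent uniform signs on its edges. For fixed $d\ge3$, the following hold whp.

- (R1) $\|A\|_2\le3\sqrt d$. This follows from [11], since balls of radius $c_d\log N$ contain at most one cycle.
- (R2) Every set of $k\le(d+1)\log N$ vertices spans at most $(1+1/d)k$ edges [12].
- (R3) For each fixed radius, some ball of that radius is a tree [12].

**Proposition 5.1.** For each $\eta>0$ and all sufficiently large $d$, whp $\|A\|_4\le(1+\eta)d^{3/4}$.

*Proof.* See Appendix B. ∎

**Theorem 5.2.** Fix $c>0$ and $\eta>0$. For all sufficiently large $d$, the following hold whp.

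(a) If $c>c_*$, then for every $K_s\ge\frac12cd^{3/4}$, all stable states are binarized and almost every trajectory converges to a binarized state.

(b) If $c<c_*$, then at $K_s=\frac12cd^{3/4}$ there is a stable state with a phase within $\eta$ of $\pi/2$.

Thus $K^*(A)/d^{3/4}\to c_*/2$ in probability as $N\to\infty$ and then $d\to\infty$.

*Proof.* Part (a) follows from Appendix A, Proposition 5.1 and (R1). Part (b) is proved in Appendix C. ∎

In (b), the undecided oscillator tilts each neighbor by an angle of order $d^{-1/4}$. The neighbors return a total field of order $d^{3/4}$, which holds it in place. Further shells of the tree stabilize these tilts, and optimizing over them produces $c_*$.

## 6. Dense Random Networks

Now let $A_{ij}=\mu+W_{ij}$ for $i\ne j$, where the $W_{ij}$, $i<j$, are independent standard Gaussians and $\mu\ge0$ is fixed.

**Theorem 6.1 (SK model).** If $\mu=0$, there are absolute constants $c,C>0$ such that whp

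$$cN^{3/5}(\log N)^{1/5}\le K^*(A)\le CN^{3/5}(\log N)^{1/5}.$$

*Proof.* See Appendices D and E. ∎

With couplings of variance $1/N$, the threshold has order $N^{1/10}(\log N)^{1/5}$. In particular, no size-independent injection strength makes every stable state binarized.

For comparison, a uniformly random $\sigma$ has $\lambda_{\max}(\mathcal L_\sigma)=O(\sqrt{N\log N})$ whp. So when $K_s$ reaches $K^*$, all but a vanishing fraction of the $2^N$ spin configurations are already stable.

**Theorem 6.2 (positive mean).** There is an absolute constant $C_1$ with the following property. Fix $\mu>0$, put $K=\mu N$, and fix a ratio $K/K_s\ge C_1$. Then whp there is a non-binarized stable state. In particular, $K^*(A)$ has order $N$.

*Proof.* See Appendix E for existence. The upper bound on $K^*$ is Theorem 4.1. ∎

The relative disorder $1/\mu$ may be arbitrarily small. The states we construct are close to binarized states whose mass fraction $m$ at phase $0$ satisfies $K/K_s=2/|2m-1|+o(1)$. This is the boundary of the stability region found in [6].

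The mechanism is as follows. In the mean-field model, infinitely many modes become unstable together on this boundary. Disorder can separate one delocalized mode from the others. As that mode grows, it lowers the magnetization, which stabilizes it at a nonzero amplitude.

## 7. Concluding Remarks

We have bounded the threshold for complete binarization on every network and determined it for three random ensembles. It scales as $d^{3/4}$ for sparse spin glasses, as $N^{3/5}(\log N)^{1/5}$ for the SK model, and as $N$ for Gaussian weights with positive mean. The last case shows that a mean-field stability classification can be correct in mean square and still fail to describe the exact stable states.

There are two main limitations. First, the lower bounds establish that non-binarized stable states exist, but do not estimate how often random initial phases reach them. Second, the dense lower bounds use Gaussian weights and produce states close to binarized ones. In the SK case they do so at some $K_s$ of the stated order, rather than at every smaller value. We leave open the analogue of Theorem 6.2 for unweighted Erdős–Rényi graphs, and the best value of $C_1$.

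## Appendix A. Proof of the Bound in Theorem 4.2

Put $w_*=c_*^{-3}$. Maximizing $t-w_*t^4$ and using the definition of $c_*$ gives

$$t-c_*\le w_*(t^4-1)\qquad(t\ge0), \tag{A.1}$$

with equality at $t=4^{-1/3}c_*$.

Normalize $\|A\|_4=1$ and put $\lambda=\|A\|_2$. Suppose a non-binarized equilibrium has $H\succeq0$ and $\kappa\ge c_*+2\eta$. By Theorem 4.1, $\kappa\le4$. It therefore suffices to bound $\lambda$ below in terms of $\eta$.

Let $\epsilon^2=\eta/4$, $G^2=8/\eta$ and $S=\{i:|y_i|\le\epsilon\}$. All sums below run over $y_i\ne0$. The numbers $t_i=|(Ay_S)_i|/|y_i|$ satisfy

$$\sum_it_i^4y_i^4\le\sum_{i\in S}y_i^4. \tag{A.2}$$

We test with $p=gy$, where $g=x+r|y|$ and $|r_i|\le G$. Since $My=0$, we have $M[xgy]=M[(1-xg)y]$. Also,

$$((1-xg)y)^2+(gy^2)^2=(1+r^2)y^4.$$

Hence

$$0\le H[gy]\le\lambda(1+G^2)\|y\|_4^4+\sum_i\big((1+r_i^2)D_i-\kappa g_i^2\big)y_i^4.$$

Now $D_i\le t_i+|(Ay_{S^c})_i|/|y_i|$, and

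$$\sum_i|y_i|^3|(Ay_{S^c})_i|\le\lambda\|y^3\|_2\|y_{S^c}\|_2\le\frac\lambda\epsilon\|y\|_4^4.$$

With $f_i=(1+r_i^2)t_i-\kappa g_i^2$, we obtain

$$0\le\lambda(1+G^2)(1+\epsilon^{-1})\|y\|_4^4+\sum_if_iy_i^4. \tag{A.3}$$

We can choose $r_i$ so that $f_i\le w_*(t_i^4-\mathbf 1_{i\in S})-\eta$.

- **If $i\in S$,** take $r_i=0$. Then $f_i\le t_i-\kappa+4\epsilon^2\le t_i-c_*-\eta$, and (A.1) applies.
- **If $i\notin S$ and $t_i\ge c_*+\eta$,** take $r_i=0$. Then $f_i\le t_i\le w_*t_i^4-\eta$.
- **If $i\notin S$ and $t_i<c_*+\eta$,** take $|r_i|=\min(|y_i/x_i|,G)$ with $r_ix_i\ge0$. When $|r_i|=|y_i/x_i|$, we have $g_i^2=1+r_i^2$, so $f_i\le-\eta$. Otherwise $g_i^2\ge G^2y_i^2\ge G^2-1$, so $f_i\le2\kappa-\eta(1+G^2)\le-\eta$.

By (A.2), $\sum_if_iy_i^4\le-\eta\|y\|_4^4$. Then (A.3) gives $\lambda(1+G^2)(1+\epsilon^{-1})\ge\eta$. ∎

## Appendix B. Proof of Proposition 5.1

Put $p=4/3$. By (2.1), it suffices to bound $\|A\|_p$.

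**Step 1: finitely many values.** Fix a finite set $\mathcal V$ of nonzero reals and $\eta>0$. We claim that for large $d$, whp

$$\|Au\|_p\le(1+\eta)d^{3/4}\|u\|_p\qquad\text{for all }u\in(\mathcal V\cup\{0\})^N. \tag{B.1}$$

Parts of $u$ supported at distance greater than two have images with disjoint supports. As in Bilu and Linial [13], we may therefore assume that the support $F$ is connected, here in the square of the graph. Let $k=|F|$.

Suppose $k\ge\log N$, and condition on the graph. We have

$$\mathbb E\|Au\|_p^p\le\sum_j\Big(\sum_{i\sim j}u_i^2\Big)^{2/3}\le d\|u\|_p^p.$$

As a function of the signs, $\|Au\|_p$ is convex. Its squared Lipschitz constant is at most

$$2\sup_{\|v\|_4=1}\sum_i\sum_{j\sim i}u_i^2v_j^2\le2d\|u\|_4^2.$$

So (B.1) fails for this $u$ with probability at most $C\exp(-c_{\mathcal V}\eta^2\sqrt d\,k)$. There are at most $N(ed^2|\mathcal V|)^k$ such vectors, and a union bound applies.

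Suppose $k<\log N$. Let $m_j$ be the number of neighbors of $j$ in $F$, and let $F'=\{j:m_j\ge1\}$. Applying (R2) to $F$ and to $F\cup F'$ gives $dk-|F'|\le5k$. Thus $\sum_{m_j\ge2}m_j\le10k$, and

$$\|Au\|_p^p\le d\|u\|_p^p+C_{\mathcal V}\,d^{1/3}k.$$

This proves (B.1).

By (2.1) and (R1), $\|A\|_p\le2d^{3/4}$. Rounding therefore extends (B.1), with $2\eta$ in place of $\eta$, to vectors whose nonzero entries have absolute ratios bounded by a fixed constant.

**Step 2: general vectors.** Fix a large $T$ and a large integer $\ell$. For $m\in\mathbb Z$, let $u^{(m)}$ retain the entries of $u$ with

$$T^{\ell m-1}\le|u_i|<T^{\ell(m+1)+1}.$$

After multiplying $u$ by a suitable power of $T$, we have $\sum_m\|u^{(m)}\|_p^p\le(1+2/\ell)\|u\|_p^p$.

For $T^{\ell m}\le t<T^{\ell(m+1)}$, split $u$ into $u^{(m)}$, its larger entries and its smaller entries. The degree bound and (R1) give

$$\#\{|Au|>t\}\le\#\{|Au^{(m)}|>(1-\eta)t\}+d\,\#\{|u|>Tt\}+\frac{9d}{\eta^2t^2}\sum_{|u_i|<t/T}u_i^2.$$

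Integrating against $pt^{p-1}dt$ yields

$$\frac{\|Au\|_p^p}{d\|u\|_p^p}\le\Big(\frac{1+2\eta}{1-\eta}\Big)^p\Big(1+\frac2\ell\Big)+T^{-4/3}+18\eta^{-2}T^{-2/3}.$$

Choosing $\eta$ small and then $T,\ell$ large finishes the proof. ∎

## Appendix C. Proof of Theorem 5.2(b)

Put $s=d^{-1/4}$, so that $\kappa=cs^{-3}$, and put $\tau=4^{-1/3}c_*<1$. By the equality case of (A.1), $(c-\tau)/(1-\tau^4)<c_*^{-3}$. We may therefore fix $R\ge2$ with

$$w:=(c-\tau)\sum_{k=0}^{R-2}\tau^{4k}+c\,\tau^{4(R-1)}<c_*^{-3}.$$

Set $\gamma=c_*^{-1}+wc_*^2/2$. The function

$$f(t)=-t+\tfrac12\gamma t^2-\tfrac18wt^4$$

satisfies $f'(c_*)=0$ and $f''(c_*)=c_*^{-1}-wc_*^2>0$. In this appendix, constants depend only on $c$, and $o(1)$ refers to $d\to\infty$.

### C.1. Prescribing the Fields

Let $m=2R$. By (R3), choose a vertex $o$ whose ball of radius $m+3$ is a tree. Switch vertices other than $o$ so that all edges of this ball equal $-1$. The *level* of a vertex is its distance from $o$. A *branch* consists of a neighbor $b$ of $o$ and its descendants up to level $m$.

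By the Lovász local lemma, there is $\sigma$ with $\|A\sigma\|_\infty\le d^{2/3}$. Indeed, each bad event has probability at most $2e^{-d^{1/3}/2}$ and depends on at most $d^2$ others.

From now on, compute the fields $h_i$ with $o$ deleted. Reassign the level-one spins to have sum $0$ or $1$. Then choose the spins of children successively, so that every vertex of level $k\le m$ has a prescribed field $h_{(k)}$. Any integer of the correct parity with $|h_{(k)}|\le d/2$ can be prescribed. Beyond level $m$, we still have $|h_i|\le d^{2/3}+2$.

To choose these integers, set $\chi_{m+1}=0$ and

$$\chi_k^{-1}=\kappa-h_{(k)}-(d-1)\chi_{k+1}\quad(2\le k\le m),\qquad\gamma_1=\kappa-h_{(1)}-(d-1)\chi_2.$$

Working from level $m$ toward $o$, require:

- $h_{(k)}\in\{0,1\}$ for $R<k\le m$, so that $\chi_k\sim s^3/c$;
- $|\chi_k^{-1}-(\tau s)^{-1}|\le1$ for $2\le k\le R$;
- $|\gamma_1-\gamma/s|\le1$.

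Then $s^3h_{(k)}\to c-\tau$ for $k<R$, and $s^3h_{(R)}\to c$.

### C.2. A Trapping Region

Use the coordinates of (3.3) away from $o$. On a branch rooted at $b$, write $y_b=ts$. For a vertex $i$ of level $k\ge2$, write

$$\zeta_i=y_i-\chi_k\,y_{\mathrm{parent}(i)}.$$

Let $\zeta^{(k)}$ and $y^{(k)}$ denote the restrictions to level $k$ of the branch, and put

$$\omega=s^{-1}\sum_{k=2}^m\chi_k^{-1}\|\zeta^{(k)}\|_2^2.$$

Completing squares shows that the form $\kappa-\mathcal L_\sigma$, restricted to the branch, equals $\gamma_1y_b^2+s\omega$.

Fix a small $\delta\in(0,c_*-c)$. Minimize $E$ over the compact set where:

- $|t-c_*|\le\delta$ and $\omega\le\delta$ on each branch;
- the restriction of $y$ to levels above $m$ has $\ell^2$ norm at most $1/2$;
- $\theta_o$ is arbitrary.

We show that every minimizer is interior.

**The center.** Multiplied by $s^3$, the terms containing $\theta_o$ are $\frac c2y_o^2-\bar ty_o+O(s)$, where $\bar t\ge c_*-\delta>c$ is the average of $t$ over the branches. Hence $y_o=1-o(1)$.

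**The exterior.** On each branch,

$$\|y^{(k)}\|_2\le\|\zeta^{(k)}\|_2+\chi_ks^{-2}\|y^{(k-1)}\|_2.$$

This gives $\|y^{(R)}\|_2\le Cs^{2-R}$ and then $\|y^{(m)}\|_2\le Cs^2$, throughout the constraint set.

Let $S$ be any set of vertices above level $m$, with outer vertex boundary $\partial S$. By (3.3), setting $y_S$ to zero lowers $E$ by at least

$$\tfrac\kappa4\|y_S\|_2^2-6\sqrt d\,\|y_S\|_2\|y_{\partial S}\|_2.$$

So a minimizer satisfies $\|y_S\|_2\le Cs\|y_{\partial S}\|_2$. We apply this three times.

1. On all levels above $m$, the norm is $O(s)$. The exterior constraint is therefore inactive.
2. On all levels above $m+1$, the norm is $O(s^2)$.
3. On the level-$(m+1)$ descendants of one branch, the norm is $O(s^3)$.

With the exterior fixed at these values, its interaction with any admissible configuration of one branch is $O(s^3)$.

**A branch.** Write $y=a+e$, where $a=ts\chi_2\cdots\chi_k$ on level $k$. Then $|a|\le Cs^k$ on that level, and

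$$\sum_ih_ia_i^4=s\,(wt^4+o(1)).$$

The remainder vanishes at $b$ and satisfies $e_i=\zeta_i+\chi_ke_{\mathrm{parent}(i)}$. We have $\chi_k\le Cs$, $\|\zeta^{(k)}\|_2\le Cs\sqrt\omega$ and $\|\zeta^{(k)}\|_1\le Cs^{3-2k}$. Induction on $k$ gives

$$\|e^{(k)}\|_4\le Cs\sqrt\omega,\qquad s^{3k}\|e^{(k)}\|_1\le Cs^5.$$

Since $|(a+e)^4-a^4|\le C(|a|^3|e|+e^4)$, it follows that

$$\sum_ih_iy_i^4=s\,(wt^4+O(\omega^2)+o(1)).$$

Also $q^2=\frac14y^4(1+O(s^2))$. The term $A[\sigma q]$ on the branch and the term $x_oq_b$ are both $O(s^2)$. Thus the part of $E$ that depends on the branch is

$$s\big(f(t)+\tfrac12\omega+O(\omega^2)+o(1)\big).$$

For small $\delta$ and large $d$, this is smaller at $(t,\omega)=(c_*,0)$ than anywhere on the boundary. The minimizer is therefore a local minimum of $E$, with $\theta_o=\pi/2+o(1)$. ∎

## Appendix D. Proof of the Upper Bound in Theorem 6.1

Let $n=\lceil N^{4/5}(\log N)^{-2/5}\rceil$. Whp $\|A\|_2\le3\sqrt N$, and

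$$\|Au\|_4\le C\sqrt{n\log N}\,\|u\|_2\qquad\text{whenever }|\operatorname{supp}u|\le n. \tag{D.1}$$

This follows from Chevet's inequality and Gaussian concentration [10]. The $\ell^{4/3}$ unit ball and the set of $n$-sparse unit vectors have Euclidean radius one, and Gaussian widths $O(N^{1/4})$ and $O(\sqrt{n\log N})$.

Take a non-binarized equilibrium with $H\succeq0$ and $\kappa\ge9N/\sqrt n$. Let $L=\{i:D_i\le\kappa/2\}$. By Lemma 3.1, each $i\in L$ has $x_i^2\ge1/2$, and hence $(Ax)_i^2\ge\kappa^2/8$. Since $\|Ax\|_2^2\le9N^2$, we get $|L|\le n$.

Off $L$, we have $|y_i|\le2|(Ay)_i|/\kappa$. Therefore

$$\|y_{L^c}\|_2\le\sqrt{n/N}\,\|y\|_2,\qquad\|y\|_2\le2\|y_L\|_2\le2n^{1/4}\|y\|_4.$$

Apply (D.1) to $y_L$ and the spectral bound to $y_{L^c}$. This gives $\|Ay\|_4\le Cn^{3/4}\sqrt{\log N}\,\|y\|_4$. Both $N/\sqrt n$ and $n^{3/4}\sqrt{\log N}$ have order $N^{3/5}(\log N)^{1/5}$, so (4.1) completes the proof. ∎

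## Appendix E. Proof of the Dense Lower Bounds

We construct $\sigma$ so that $\mathcal L_\sigma$ has an isolated top eigenvalue with a controlled eigenvector. Two cases are treated together.

- **Case I (Theorem 6.2).** Here $\mu>0$, $K/K_s\ge4$ and $n=\lfloor\epsilon N\rfloor$. We reserve a set $Y$ of $\lceil\sqrt N\log^2N\rceil$ vertices.
- **Case II (Theorem 6.1).** Here $\mu=0$ and $n=\lfloor\Gamma N^{4/5}(\log N)^{-2/5}\rfloor$. We reserve one vertex, $Y=\{o\}$.

Split the remaining vertices into four nearly equal sets $X,U,V,Z$. Put

$$\beta=\sqrt{\log(N/n)},\qquad\tau=\sqrt{\beta n},\qquad g=\beta\sqrt n,\qquad T=\frac N{100\sqrt n}.$$

In the sequence $\sqrt n,\tau,g,\sqrt N,T$, successive ratios tend to infinity in Case II. In Case I they are as large as required once $\epsilon$ is a small absolute constant.

Constants $c,C$ do not depend on $\epsilon$, $\Gamma$ or $\mu$, and all assertions hold whp. We take $A=\mu\mathbf 1\mathbf 1^\top+W$, with $W_{ii}=0$. This changes $E$ only by a constant.

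### E.1. Exposing a Submatrix with an Outlier

We combine Gaussian conditioning, as in Bolthausen [14], with the selection of rows having large sums, as in work on large-average submatrices [15].

In Case I, fix $L_1\subset X$ of size $n$, and let $s$ have independent entries $\pm n^{-1/2}$ on $L_1$. In Case II, let $L_1$ be the first $n$ vertices $j\in X$ with $|W_{oj}|\in[\beta,2\beta]$. Let $s$ be the normalized restriction of row $o$ to $L_1$. In both cases $s$ is a unit vector with independent uniform signs, and $\|s\|_\infty\le2n^{-1/2}$.

We may realize $W$ as

$$W=\widetilde W+\xi s^\top+s\xi^\top,\qquad\xi_U=z-(\widetilde Ws)_U. \tag{E.1}$$

Here $z$ is a standard Gaussian vector on $U$, and $\widetilde W$ has the law of $W$, independently of $s$ and $z$. The vector $\xi$ vanishes off $U$.

The only exception is row $o$ in Case II. There $\widetilde W_{oj}=W_{oj}\mathbf 1_{j\notin L_1}$, and $\xi_o\in[g,2g]$ is the norm of the omitted part.

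Let $L_2$ be the first $n$ vertices of $U$ with $|z_j|\in[\beta,2\beta]$, and put $L=L_1\cup L_2$. Both selections are possible because $Ne^{-\beta^2/2}/\beta$ is much larger than $n$.

Let $\mathcal G$ record everything except the signs of $s$ and $z$. Every spin configuration below is $\mathcal G$-measurable.

### E.2. Prescribing the Fields

Write $\tilde h_i(\sigma)=\sigma_i(\widetilde W\sigma)_i$. In the first two steps we ignore $Y$.

**Step 1: approximate fields.** Set $\sigma^0=1$ on $L$, and choose the remaining spins outside $V$ as follows.

- In Case I, make the sum of all spins outside $V$ equal to $\kappa/\mu+|Y|/2+O(1)$.
- In Case II, set $\sigma_j^0=-\operatorname{sgn}W_{oj}$ on a fixed set $Z'\subset Z$ of size $\lceil T\rceil$, and set the others to $1$.

We fill in $V$ by greedy online balancing (compare [16]). Let $r=(T\mathbf 1-\widetilde W\sigma^0)_L$, counting unassigned spins as zero. Initially $\|r\|_2\le N/50$.

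For each $j\in V$ in turn, let $w_j$ be column $j$ of $\widetilde W$ restricted to $L$, and choose $\sigma_j^0=\operatorname{sgn}\langle r,w_j\rangle$. The variables $G_j=\langle r,w_j\rangle/\|r\|_2$ are independent standard Gaussians, and all $\|w_j\|_2^2\le3n$. Whenever $\|r\|_2\ge6n$, the step reduces $\|r\|_2$ by at least $|G_j|-1/4$.

These quantities sum to more than $N/10$, and their sum over any interval exceeds $-n$. Hence the final residual satisfies $\|r\|_2\le8n$. The spins on $V$ are independent uniform signs.

Define $t_i=T$ on $L$. Off $L$, let $t_i$ be the point of $[-T/4,T/4]$ nearest to $\tilde h_i(\sigma^0)$. Then

$$\|\tilde h(\sigma^0)-t\|_2\le9n. \tag{E.2}$$

To see this off $L$, split $\widetilde W\sigma^0=\widetilde W\mathbf 1_L+\widetilde W\sigma^0_{L^c}$. The first term is Gaussian, and the second is Gaussian conditionally on $\sigma^0$. Both have covariance at most $2NI$. For each term, the entrywise excess in absolute value over $T/8$ has expected $\ell^2$ norm at most $CNe^{-cN/n}\le n/4$. That norm concentrates on the scale $\sqrt N$.

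**Step 2: uniform upper bounds.** Let $k=\lfloor n/\beta\rfloor$. By a union bound, all $k\times k$ submatrices of $\widetilde W$ have norm at most $C_0\tau$. Likewise, all $2n\times2n$ submatrices have norm at most $Cg$.

Put $b=(C_0+18)\tau$ and minimize

$$\Psi(\sigma)=\tfrac12\widetilde W[\sigma]-\sum_i(t_i+b)\sigma_i^0\sigma_i.$$

The minimum is over configurations that have the same sum as $\sigma^0$ and differ from it on a set $F$ of at most $k$ sites. Break ties uniformly. By (E.2),

$$0\ge\Psi(\sigma)-\Psi(\sigma^0)\ge36\tau|F|-18n\sqrt{|F|},$$

so $|F|\le n/(4\beta)\le k-2$.

By (E.2) and the submatrix bound, all but $Ck$ sites $j\notin F$ satisfy $|\tilde h_j(\sigma)-t_j|\le C\tau$. Such sites exist with either spin. Given any $i$, flip it together with such a site of opposite spin. Minimality gives

$$\tilde h_i(\sigma)\le\sigma_i^0\sigma_it_i+C\tau.$$

We also have $\|(\tilde h(\sigma)-T)_{L\setminus F}\|_2\le8n+Cg\sqrt k\le C\tau\sqrt n$.

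**Step 3: the reserved vertices.** In Case I, start with all spins in $Y$ equal to $-1$. One at a time, flip those whose field from $Y^c$, computed with $\widetilde W$, has absolute value at most $\sqrt N$. More than half qualify.

This gives a sequence of configurations. At every stage, the contribution of $Y$ to any $\tilde h_i$ is $O(N^{1/4}\log^2N)$, since it is a sum of independent symmetric sub-Gaussian terms.

In Case II, set $\sigma_o=1$. Then

$$h_o\in[-T,-T/2]. \tag{E.3}$$

Indeed, after switching by $\sigma^0$ on $Z$, the vertices of $Z$ are exchangeable in the construction, conditionally on row $o$. Each therefore lies in $F$ with conditional probability $o(1)$, so $Z'$ contributes $-(\sqrt{2/\pi}+o(1))T$ to $h_o$. The other signs in row $o$ are independent of $\sigma$ and contribute $O(\sqrt N\log N)$.

Put $a=\mu\sum_i\sigma_i\ge0$. Every configuration constructed has $\sigma=1$ on $L\setminus F$ and satisfies

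$$a\sigma_i+\tilde h_i\le\begin{cases}a+T+C\tau,&i\in L,\\a+T/3,&i\notin L,\end{cases}\qquad\|(\tilde h-T)_{L\setminus F}\|_2\le C\tau\sqrt n. \tag{E.4}$$

### E.3. The Top Eigenvector

Define

$$\widetilde{\mathcal L}=\operatorname{diag}(a\sigma+\tilde h)-\mu\mathbf 1\mathbf 1^\top-\widetilde W,$$

except that in Case II its $(o,o)$ entry is $h_o$. Then

$$\mathcal L_\sigma=\mathcal L'+\operatorname{diag}\Delta,\qquad\mathcal L'=\widetilde{\mathcal L}-\xi s^\top-s\xi^\top.$$

Here $\Delta_i=\sigma_i(\langle s,\sigma\rangle\xi_i+\langle\xi,\sigma\rangle s_i)$ off $Y$, and $\Delta=0$ on $Y$.

Since $\sigma^0_U$ is independent of $\widetilde W$ and $|F|\le n$, we have $\|(\widetilde W\sigma_U)_{L_1}\|_2\le C\sqrt{nN}$. Hoeffding's inequality for the signs of $s$ and $z$ now gives

$$\|\Delta\|_\infty\le C\sqrt{N/n}\,\log^2N. \tag{E.5}$$

**The gap.** Let $\Lambda$ be diagonal, equal to $g$ on $L$ and to $T$ off $L$. We have $\|\widetilde W_{LL}\|_2\le C\sqrt n$, $\|\widetilde W\|_2\le3\sqrt N$ and $N/T=100\sqrt n$. Together with (E.4), these give

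$$\omega-\widetilde{\mathcal L}\succeq\Lambda/4\qquad\text{for }\omega\ge a+T+g/2. \tag{E.6}$$

By interlacing, the second eigenvalue of $\mathcal L'$ is at most $a+T+g/2$.

For the first eigenvalue, test with $u=(s-n^{-1/2}\operatorname{sgn}z_{L_2})_{F^c}$. It satisfies

$$\|u\|_2^2=2-O(1/\beta),\qquad\langle s,u\rangle=1-O(1/\beta),\qquad-\langle\xi,u\rangle\ge g-C\sqrt n.$$

Also $|\langle\mathbf 1,u\rangle|\le\log N$, so (E.4) gives $\widetilde{\mathcal L}[u]\ge(a+T)\|u\|_2^2-C\tau$. The top eigenvalue $\omega$ of $\mathcal L'$ is therefore at least $a+T+0.9g$.

**A formula for the eigenvector.** Let $v'$ be its unit eigenvector, and put $\alpha=\langle s,v'\rangle$ and $\alpha'=\langle\xi,v'\rangle$. Since $\|\xi_L\|_2\le Cg$ and $\|\xi\|_2\le C\sqrt N$, we have $\Lambda^{-1}[\xi]\le Cg$. By (E.6),

$$g\le\Lambda[v']\le8|\alpha\alpha'|,\qquad|\alpha'|\le C\sqrt{g\,\Lambda[v']}.$$

It follows that $c\le|\alpha|\le1$, $|\alpha'|\le Cg$ and $\omega\le a+T+Cg$.

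With $R=(\omega-\widetilde{\mathcal L})^{-1}$, the eigenvalue equation is

$$v'=-\alpha R\xi-\alpha'Rs.$$

Writing $P_S$ for the coordinate projection onto $S$, (E.6) also gives

$$\|R\|_2\le4/g,\qquad\|RP_{L^c}\|_2\le40/\sqrt{\beta N}. \tag{E.7}$$

**Delocalization.** Let $J$ be a fixed matrix, and let $w$ have fixed absolute values and independent uniform signs. Outside an event of probability smaller than any power of $1/N$,

$$\|Jw\|_4\le\|J\|_2\big(2\|w\|_4+\|w\|_\infty\log N\big),\qquad\|Jw\|_\infty\le\|J\|_2\|w\|_\infty\log N.$$

The second bound is Hoeffding's inequality. For the first, the matrix $(J_{ij}^2)$ has row and column sums at most $\|J\|_2^2$. Hence $\mathbb E\|Jw\|_4^4\le3\|J\|_2^4\|w\|_4^4$, and Talagrand's inequality applies.

Condition on $\mathcal G$ and apply these bounds to the four pairs

$$(J,w)=(R,z_L),\quad(RP_{L^c},z),\quad(RP_U\widetilde WP_{L_1},s),\quad(gR,s).$$

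By (E.7), the last two matrices have norm at most $C$.

The matrix $R$ depends on the signs only through $\omega$ and, in Case II, through $h_o$. A union bound over a grid of mesh $N^{-3}$ in these parameters removes that dependence. We include all configurations of Case I in the union bound. This gives

$$v'=-\alpha\xi_oRe_o+v'',\qquad\|v''\|_4\le Cn^{-1/4},\qquad\|v''\|_\infty\le n^{-1/2}\log^2N. \tag{E.8}$$

Here $e_o$ is a coordinate vector, and the first term is absent in Case I.

Finally, (E.5) and the Davis–Kahan theorem transfer these facts to $\mathcal L_\sigma$. Its top eigenvalue $\kappa_0$ lies in $[a+T,\,a+T+Cg]$ and is separated from the others by at least $g/3$. Its unit eigenvector satisfies

$$\|v-v'\|_2\le C\sqrt N\,n^{-1}\log^2N=o(n^{-1/4}). \tag{E.9}$$

### E.4. Completion of Theorem 6.1

We have $Re_o=(e_o-R\widetilde We_o)/(\omega-h_o)$. Since $\|(\widetilde We_o)_L\|_2\le C\sqrt n$ and $\beta\to\infty$, (E.7) gives $\|R\widetilde We_o\|_2=o(1)$.

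By (E.3), (E.8) and (E.9), there is a number $\rho$ with

$$\|v-\rho e_o\|_4\le Cn^{-1/4}+o(|\rho|),\qquad|\rho|\ge cg/T\ge c\,\Gamma^{5/4}n^{-1/4}.$$

For a large absolute constant $\Gamma$, it follows that $\sum_{i\ne o}v_i^4\le v_o^4/100$. All $h_i\le\kappa_0\le2T$, so

$$Q\ge\Big(\frac T2-\frac T{50}-6\sqrt N\Big)v_o^4>0.$$

Lemma 3.3 gives $2K^*\ge T\ge cN^{3/5}(\log N)^{1/5}$. ∎

### E.5. Completion of Theorem 6.2

Write $\widetilde O$ for bounds that hold up to powers of $\log N$ and constants depending on the fixed parameters. By (E.8) and (E.9),

$$\|v\|_4^4\le C/n,\qquad\|v\|_\infty=\widetilde O(N^{-1/2}).$$

**Matching the given $\kappa$.** Along the sequence from Step 3, $\kappa_0$ starts below $\kappa$ and ends above it. We claim that each flip raises it by at most $\log N$.

Flipping $j$ changes every other field by at most $\frac12\log N$. Take the eigenvector after the flip and set its $j$th entry to zero. The form $\kappa_0-\mathcal L_\sigma$ takes the value $v_j^2(\kappa_0-h_j+\mu)=o(1)$ on this vector. Using it as a test vector before the flip proves the claim.

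We can therefore choose $\sigma$ with

$$0<\kappa_0-\kappa\le\log N.$$

**The quartic coefficient.** From

$$a\le\mathcal L_\sigma[v]\le a\sum_i\sigma_iv_i^2+\widetilde O(\sqrt N)$$

we get $\sum_i\sigma_iv_i^2\to1$. Since $h_i\le\kappa_0+\mu$,

$$Q\ge\mu\Big(\sum_i\sigma_iv_i^2\Big)^2-(\kappa_0+\mu+3\sqrt N)\|v\|_4^4\ge\mu\Big(\frac12-\frac{CK_s}{\epsilon K}\Big).$$

This is at least $\mu/4$ when $K/K_s\ge C_1$, for an absolute constant $C_1$.

**A local minimum.** Consider the cylinder

$$y=tv+e,\qquad e\perp v,\qquad|t|\le\log N,\qquad\|e\|_2\le N^{-1/3}.$$

On it, the remainder $r=q-\frac12t^2v^2=tve+\frac12e^2+\frac12q^2$ satisfies

$$\|r\|_1=\widetilde O(N^{-1/3}),\qquad\|r\|_2=\widetilde O(N^{-2/3}).$$

We also have $\|\mathcal L_\sigma\|_2=O(N)$ and $\|\mathcal L_\sigma(\sigma v^2)\|_\infty=\widetilde O(1)$. So (3.3) becomes

$$E(y)-E(0)=-\tfrac12(\kappa_0-\kappa)t^2+\tfrac18Qt^4+\tfrac12(\kappa-\mathcal L_\sigma)[e]+\widetilde O(N^{-1/3}).$$

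This is positive when $|t|=\log N$. When $\|e\|_2=N^{-1/3}$, the third term is at least $gN^{-2/3}/8$, which has order $N^{-1/6}$. Setting $e=0$ then lowers the energy.

The minimum over the cylinder is therefore interior. It is not at $y=0$, because $\kappa<\kappa_0$, and the cylinder contains no other binarized state. ∎
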